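# Distributed Optimization with Coupled Constraints over Time-Varying Digraphs at a Near-Optimal $1/k^3$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization with strongly convex, nonsmooth local costs and network-wide equality and inequality constraints. The inequalities are convex and Lipschitz, and may be nonlinear and nonsmooth. Kim and Ahn stated an $O(1/k)$ dual rate for this problem over time-varying digraphs, and Nesterov acceleration of the dual gives $O(1/k^2)$. We present a deterministic algorithm whose dual gap, objective error and constraint violation after $k$ communication rounds are all $O(1/k^3)$, up to logarithmic factors. The constant depends on the Lipschitz constant of a single constraint and on the $\ell_1$ norm of a multiplier. It does not depend on the local dimensions, and the number of constraints enters only through logarithms. The exponent 3 is optimal for deterministic methods based on local Lagrangian minimization.

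## I. Introduction

In economic dispatch, network utility maximization and cooperative control, agents with private costs share limited resources and communicate only with their neighbors. Such tasks are usually modeled as consensus problems or as constraint coupled problems.

For smooth consensus problems, gradient tracking converges over time-varying graphs [2]. Accelerated versions attain $O(1/k^2)$ over time-varying graphs [3] and over fixed digraphs [4].

Constraint coupled problems have been treated by dual decomposition [5], primal decomposition [6] and push-sum dual methods [7]. An $O(1/k)$ rate over undirected graphs is proved in [8]. Kim and Ahn [1] state an $O(1/k)$ dual rate over time-varying digraphs, for strongly convex costs and Lipschitz constraints. Their dual function is smooth, so Nesterov's method [9] gives $O(1/k^2)$ in Euclidean or entropic geometry. The exponent 2 is optimal when affine constraints are measured by their spectral norm and multipliers by their Euclidean norm [10]. Cutting-plane methods [11] converge geometrically, but their iteration bounds are proportional to the number of constraints.

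The closest earlier results exploit a mismatch between $\ell_1$ and Euclidean geometry. The papers [13], [14] improve the classical rates on an $\ell_1$ ball for objectives that are regular in a known Euclidean norm, and [14] uses Steiner points for this. The paper [15] solves bilinear games over a simplex with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. These results rely on a fixed norm or a fixed matrix. Nonlinear nonsmooth constraints provide neither, since their Jacobian may jump at every iteration.

The contributions of this paper are as follows.

- We prove a $\tilde O(1/k^3)$ rate for the problem class of [1], for both the dual and the primal iterates. Each message has length proportional to the number of constraints. To our knowledge, no dimension-free rate beyond $1/k^2$ was known for this class.
- We give a selection rule that chooses multipliers together with linear models of the constraints. The total movement of the multipliers, measured through the changing models, is polylogarithmic.
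- We show that the exponent 3 cannot be improved.

The outer scheme is an accelerated level method in the sense of [16], [17]. The selection rule builds on the Steiner point analysis of [18] and on Gaussian perturbation in online learning [19]. It arranges the perturbations dyadically, as in the Rademacher–Menshov inequality.

Section II presents the problem and the algorithm, and Section III states the convergence results. Section IV gives the worst-case example, and Section V concludes. The appendices contain the main proof.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\Delta$ is the probability simplex in $\mathbb R^n$. The $l$th row of a matrix $J$ is $J_l$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

## II. Problem, Algorithm, and Assumptions

A network of $N$ agents communicates over digraphs $\mathcal G_k$ and solves

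$$
\min_{x=(x_1,\dots,x_N)} f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad \sum_i (A_ix_i-b_i)=0,\quad \sum_i g_i(x_i)\le 0. \tag{1}
$$

There are $p$ equalities and $q$ inequalities, with $p+q\ge1$. Only agent $i$ knows $f_i,g_i,A_i,b_i$.

**Assumption 1 (Convexity).** Each $f_i:\mathbb R^{d_i}\to\mathbb R$ is $\mu$-strongly convex, and each component of $g_i$ is convex.

**Assumption 2 (Subgradient boundedness).** Each of the $p+q$ scalar constraint functions in (1) is $G$-Lipschitz in $x$, where $G>0$.

If the components of the $g_i$ have subgradients bounded by $L_g$, as in [1], one can take $G^2=N\max\{L_g^2,\max_i\|A_i\|^2\}$.

**Assumption 3 (Multiplier).** Problem (1) has a solution $x^*$ with a Lagrange multiplier $\zeta^*=(u^*,y^*)$. Slater's condition is sufficient.

**Assumption 4 (Weight matrices).** The matrices $W^k$ are doubly stochastic and supported on $\mathcal G_k$. For some integer $\tau\ge1$ and all $k$,
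$$\|W^{k+\tau-1}\cdots W^k-\tfrac1N11^T\|\le\tfrac12 .$$

This holds for the networks of [1] whenever their positive weights are bounded away from zero. Remark 1 covers the other case.

The agents know $\mu,G,N,\tau$ and a number $R>0$ with $R\ge2\|\zeta^*\|_1$. They also know a bound $H$ on the absolute values of the entries of $A_ix_i-b_i$ and $g_i(x_i)$ at the minimizers of the $f_i$. Put

$$
\Gamma=\frac{RG}{\sqrt\mu},\qquad n=2p+q+1,\qquad \Lambda=2nN\Big(1+\frac{RH}{\Gamma^2}\Big).
$$

### A. Problem Reformulation

After translating and rescaling locally, we may assume that $\mu=1$ and that each $f_i$ has its minimum at $0$, with $f_i(0)=0$.

Let $h=(h_1,\dots,h_n)$ list the zero function, $\pm R$ times each equality function, and $R$ times each inequality function. Every $h_l$ is convex, $\Gamma$-Lipschitz and a sum of local terms. For $w\in\Delta$, define

$$
\mathcal L(x,w)=f(x)+\langle w,h(x)\rangle,\qquad D(w)=\min_x\mathcal L(x,w),\qquad P(x)=f(x)+\max_l h_l(x).
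$$

Thus $P=f+R\operatorname{viol}$, where $\operatorname{viol}(x)$ is the largest constraint violation. Each $w$ defines a multiplier $\zeta(w)\in\mathbb R^p\times\mathbb R^q_+$ with dual value $D(w)$. With $f^*=f(x^*)$, we have $D(w)\le f^*\le P(x)$.

The minimizer $x(w)$ of $\mathcal L(\cdot,w)$ costs each agent one *local solve*. Strong convexity gives

$$
\|x(w)\|\le\Gamma,\qquad 0\le f(x(w))\le\Gamma^2. \tag{2}
$$

The feasible point $x^*$ is of the form $x(w)$, so $P(0)\le\Gamma\|x^*\|\le\Gamma^2$.

### B. Algorithm Development

The algorithm runs in phases. It maintains $w\in\Delta$, a primal point $\hat x$, and numbers $\beta,\epsilon$ such that

$$
\beta\le D(w),\qquad P(\hat x)\le\beta+8\epsilon. \tag{3}
$$

At the start of a phase it fixes the level $c=\beta+4\epsilon$ and the parameters

$$
\kappa=\frac{\Gamma^2}{\epsilon},\quad \ell=\log(\Lambda\kappa),\quad \frac1a=\lceil\kappa^{1/3}\ell^{7/3}\rceil,\quad T=\Big\lceil \frac{C_0\ell}{a}\Big\rceil,\quad \delta=\frac{a\epsilon}{10},\quad \lambda=C_1\sqrt{\log(2nT)} .
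$$

The absolute constants $C_0,C_1$ are chosen in Appendix B. From here on, the subscripts $r,s,t$ denote iterations of the current phase, and $x_t$ is a full primal vector.

**Shared data.** After computing $x_t$, the network sums the local terms of $f(x_t)$, $h(x_t)$ and $\langle x_t,x_s\rangle$ for $s\le t$. By Lemma 1 below, all agents obtain the same $\tilde f_t$, $\tilde h_t$ and $\tilde x_t\in\mathbb R^T$, with

$$
0\le\tilde f_t-f(x_t)\le\delta,\qquad 0\le\tilde h_{t,l}-h_l(x_t)\le\delta,\qquad K\preceq\tilde K\preceq K+(\delta/\Gamma)^2I. \tag{4}
$$

Here $K$ and $\tilde K$ are the Gram matrices of $(x_s)_{s\le t}$ and $(\tilde x_s)_{s\le t}$.

**Localization sets.** A usual level method keeps the multipliers $z$ with $\mathcal L(x_r,z)\ge c$ for all $r$. We require this to remain true when each $h_l$ is replaced by some affine function lying below its observed values. Let

$$
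\Theta=\{\theta=(z,Y): z\in\Delta,\ Y\in\mathbb R^{n\times T},\ \|Y_l\|\le z_l\ \text{for all } l\}.
$$

Write $J_l=Y_l/z_l$, with $J_l=0$ if $z_l=0$. The vector $\Gamma J_l$ is the slope of the $l$th affine function. Define $Q_0=\Theta$ and

$$
\Phi_{t,r}(\theta)=\tilde f_r+\sum_l\min_{1\le s\le t}\big[z_l\tilde h_{s,l}+\Gamma\langle Y_l,\tilde x_r-\tilde x_s\rangle\big],
$$
$$
Q_t=\{\theta\in\Theta:\Phi_{t,r}(\theta)\ge c\ \text{ for }1\le r\le t\}.
$$

The functions $\Phi_{t,r}$ are concave in $\theta$ and nonincreasing in $t$. Hence the sets $Q_t$ are compact, convex and nested.

**Selection rule.** The function

$$
\omega(\theta)=\sum_l z_l\log(nz_l)+\tfrac12\sum_l z_l\|J_l\|^2
$$

is continuous and strictly convex in $(z,Y)\in\Theta$, with values in $[0,\log n+\frac12]$. For a nonempty compact convex $Q\subset\Theta$ and $\xi\in\mathbb R^n$, let

$$
V(Q,\xi)=\max_{\theta\in Q}\{\langle\xi,z\rangle-\lambda\omega(\theta)\},
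$$

and let $\vartheta(Q,\xi)$ be the maximizer.

Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Let $\eta_1,\dots,\eta_T$ be independent standard Gaussian vectors in $\mathbb R^T$. Starting from $\theta_0=(1_n/n,0)$ and $\xi_0=0$, set

$$
\theta_t=\mathbb E\,\vartheta(Q_t,\xi_{\pi(t)})\in Q_t,\qquad \xi_t=\xi_{\pi(t)}+(J_t-J_{\pi(t)})\eta_t. \tag{5}
$$

Here $z_t$ and $J_t$ are the weight vector and slope matrix of $\theta_t$. The Gaussian vectors are only variables of integration, so the rule is deterministic.

**Algorithm 1.** Initialize $\hat x=0$, $\beta=0$, $\epsilon=\Gamma^2/8$, and let $w$ be the vertex of $\Delta$ belonging to the zero function. In each phase, for $t=1,2,\dots$:

1. Put $w_t=(1-a)w+az_{t-1}$. Each agent computes its block of $x_t=x(w_t)$.
2. Compute the shared data (4).
3. If $\tilde f_t+\langle w_t,\tilde h_t\rangle-2\delta\ge\beta+a\epsilon$, the iteration is *serious*: set $w\gets w_t$ and $\beta\gets\beta+a\epsilon$. Otherwise it is *null*. End the phase after $1/a$ serious iterations.
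4. If $Q_t=\emptyset$, choose convex weights $\nu_r$ with $\max_{\Theta}\sum_r\nu_r\Phi_{t,r}<c$, set $\hat x\gets\sum_r\nu_rx_r$, and end the phase.
5. Compute $\theta_t$ by (5).

When a phase ends, set $\epsilon\gets7\epsilon/8$.

The weights in Step 4 exist by the minimax theorem. All agents break ties by the same rule, and each stores only its own blocks of $x_t$ and $\hat x$.

**Phases with $T>n$.** To keep messages short, these phases use the center of gravity method [11] and compute no inner products. They take $a=1$, and $z_t$ is the centroid of

$$
Z_t(c)=\{z\in\Delta:\tilde f_r+\langle z,\tilde h_r\rangle\ge c\ \text{ for } 1\le r\le t\}.
$$

Step 4 is executed when $Z_t(c+\epsilon)=\emptyset$, with weights satisfying $\max_l\sum_r\nu_r(\tilde f_r+\tilde h_{r,l})<c+\epsilon$.

**Remark 1.** The network is used only to form sums. If every $\mathcal G_k$ is strongly connected and the agents are numbered, they can instead flood their $N$ vectors one after another in $N(N-1)$ rounds. All results then hold with $\tau=N^2$, whatever the weights are.

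## III. Convergence Analysis

We first bound the cost of one iteration.

**Lemma 1 (Summation).** The data (4) can be computed in $O(\tau\ell)$ rounds, with at most $2n+1$ numbers per message.

*Proof.* Each agent rounds its terms of $f(x_t)$ and $h(x_t)$ upward to multiples of $\delta/N$. It rounds its terms of the inner products upward to multiples of $\delta'/N$, where $\delta'=\delta^2/(2T\Gamma^2)$. By (2), all terms have absolute value at most $RH+\Gamma^2$, which is at most $e^{O(\ell)}$ times the grid spacing.

Averaging with $W^k$ halves the error every $\tau$ rounds. After $O(\tau\ell)$ rounds, $N$ times each agent's estimate differs from the sum by less than half a spacing. Rounding to the grid then gives every agent the exact sum of the rounded terms.

The computed Gram matrix has spectral error at most $T\delta'$. Adding $T\delta' I$ gives a matrix $\tilde K$ as in (4). An incremental Cholesky factorization gives the vectors $\tilde x_t$. Inner products are sent only when $t\le T\le n$. ∎

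Let $\zeta^k=\zeta(w)$ and $\hat x^k=\hat x$ be the iterates held after $k$ communication rounds. Let $\varphi_i$ be the local dual functions of [1]. At a common multiplier they sum to the dual function of (1), so $\sum_i\varphi_i(\zeta(w))=D(w)$.

**Theorem 1.** Let Assumptions 1–4 hold. There is an absolute constant $C$ such that, for every $k\ge1$,

$$
\sum_{i=1}^N\big(\varphi_i(\zeta^*)-\varphi_i(\zeta^k)\big)\ \le\ P(\hat x^k)-\sum_{i=1}^N\varphi_i(\zeta^k)\ \le\ E_k:=C\,\frac{G^2R^2}{\mu}\,\frac{\tau^3\log^{16}(\Lambda k)}{k^3}.
$$

Moreover, for $\kappa\ge1$, the gap is at most $\Gamma^2/\kappa$ after $O(\kappa^{1/3}\log^{13/3}(\Lambda\kappa))$ local solves per agent.

*Proof.* See Appendix B. ∎

**Remark 2.** Suppose $p=0$ and the multipliers start at zero. The bound stated in [1] then contains a term of size at least $NL\|\zeta^*\|^2/k$, where $L=qL_g^2/\mu$. Euclidean acceleration has the same constant, with $k^2$ in place of $k$. For $R=2\|\zeta^*\|_1$,

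$$G^2R^2/\mu\le4NL\|\zeta^*\|^2 .$$

So, apart from network and logarithmic factors, the exponent 3 comes without an increase in the constant. The quantity $G^2R^2/\mu$ is also the constant of entropic acceleration, for any $p$. With many equalities it can exceed the spectral constant, which is unavoidable by [10].

**Remark 3.** We do not use Theorem 1 of [1], which needs a further restriction on the step sizes or the weights.

Take $N=2$, $f_i(x)=x^2/2$, $A_i=1$, $b_i=0$ and $g_i\equiv-1$. For $k\ge1$, let $W^k$ have diagonal entries $0.1$ and off-diagonal entries $0.9$. Run the algorithm of [1] with $\gamma=1/\rho$ from $u^0=(1,-1)$ and $y^0=0$. Then, for $k\ge1$,

$$(1+\rho)u_1^{k+2}=(\rho-1.6)u_1^{k+1}+0.8\,u_1^k .$$

For $\rho<1/2$, one characteristic root is positive and the other is below $-1$. The iterates $u_1^1$ and $u_1^2$ have opposite signs, so the negative root is excited and the dual gap diverges.

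**Theorem 2.** Under Assumptions 1–4, for every $k\ge1$,

$$
|f(\hat x^k)-f^*|\le E_k,\qquad \operatorname{viol}(\hat x^k)\le \frac{2E_k}{R},\qquad \|\hat x^k-x^*\|^2\le\frac{2E_k}{\mu}.
$$

*Proof.* Write $x=\hat x^k$. Theorem 1 gives $f(x)+R\operatorname{viol}(x)\le f^*+E_k$. The Lagrangian at $\zeta^*$ is $\mu$-strongly convex and is minimized at $x^*$. Since $\|\zeta^*\|_1\le R/2$,

$$f(x)+\tfrac R2\operatorname{viol}(x)\ge f^*+\tfrac\mu2\|x-x^*\|^2 .$$

Subtracting gives $\frac R2\operatorname{viol}(x)+\frac\mu2\|x-x^*\|^2\le E_k$, and the three bounds follow. ∎

## IV. Worst-Case Example

The following bound is the classical resisting oracle construction [20], [10], expressed in the present constants.

**Theorem 3.** Consider a deterministic method that learns the problem only by submitting multipliers and receiving the Lagrangian minimizer with its cost and constraint values. For every $T\ge1$, there is an instance satisfying Assumptions 1–3, with $p=4T$, on which the multiplier returned after $T$ local solves has dual gap at least $G^2R^2/(1152\,\mu T^3)$.

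*Proof.* Only one agent contributes to the constraints. Its cost is $\frac12\|x\|^2$ on $\mathbb R^{2T}$, and the constraint is $U(Bx-e_1)=0$. The rows of $B$ are $e_1$ and $e_j-e_{j-1}$ for $2\le j\le 2T$. The matrix $U\in\mathbb R^{4T\times2T}$ has orthonormal columns.

The solution is the vector of ones, so $f^*=T$. A multiplier is $-U(2T,2T-1,\dots,1)$, whose $\ell_1$ norm is at most $\sqrt{32}\,T^2$. We may therefore take $\mu=1$, $G=2$ and $R=12T^2$.

Treat the output as query $T+1$. When query $j$ arrives, choose column $j$ of $U$ orthogonal to the first $j$ queries and to the earlier columns. Choose the remaining columns orthogonal to all queries. There are at most $3T$ orthogonality conditions on each column, so this is possible.

For the $j$th query $u$, the vector $U^Tu$ is supported on its first $j-1$ coordinates. The reply therefore involves only the first $j$ columns of $U$, and the construction is consistent.

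For the output, $U^Tu$ is supported on its first $T$ coordinates. Evaluating the Lagrangian at $e_1+\dots+e_T$ shows that the dual value is at most $T/2$. The gap is at least $T/2=G^2R^2/(1152\,T^3)$. ∎

## V. Conclusion

Strongly convex problems with Lipschitz coupled constraints can be solved over time-varying digraphs at the rate $1/k^3$, up to logarithms. This exponent is optimal for deterministic methods based on local Lagrangian minimization.

The result counts communication rounds and local solves. It does not count the arithmetic needed to evaluate the integral (5), and we make no claim about practical speed. Unlike the method of [1], the algorithm needs bounds on the multiplier and the network, stores past local minimizers, and transmits cost values and inner products. We have not optimized the logarithmic factors or shown that the dependence on $\tau$ is optimal.

## Appendix A. Preliminaries for Proofs

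### A. Geometry of $\Theta$

Define a metric on $\Theta$ by

$$
\operatorname{dist}(\theta,\theta')^2=\sum_l\Big[\big(\sqrt{z_l}-\sqrt{z'_l}\big)^2+\big\|\sqrt{z_l}J_l-\sqrt{z'_l}J'_l\big\|^2\Big].
$$

The Bregman divergence of $\omega$ is

$$
\mathcal B(\theta';\theta)=\mathrm{KL}(z'\|z)+\tfrac12\sum_l z'_l\|J'_l-J_l\|^2 .
$$

**Lemma 2.**

(a) $\operatorname{dist}(\theta,\theta')^2\asymp\sum_l\big[(\sqrt{z_l}-\sqrt{z_l'})^2+z'_l\|J'_l-J_l\|^2\big]$.

(b) For random $\theta,\theta'\in\Theta$, we have $\operatorname{dist}(\mathbb E\theta,\mathbb E\theta')^2\lesssim\mathbb E\,\mathcal B(\theta';\theta)$.

(c) If $\theta^1,\dots,\theta^4$ have pairwise distances at most $\varrho$, then
$$\|(J^1-J^2)^T(z^3-z^4)\|\lesssim\varrho\operatorname{dist}(\theta^3,\theta^4).$$

*Proof.* Part (a) holds term by term, because $\|J_l\|\le1$ and

$$\sqrt{z'_l}J'_l-\sqrt{z_l}J_l=\sqrt{z'_l}(J'_l-J_l)+(\sqrt{z'_l}-\sqrt{z_l})J_l .$$

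For (b), we claim that

$$
\operatorname{dist}(\theta,\theta')^2\asymp\sum_l\frac{(z_l-z'_l)^2+\|Y_l-Y'_l\|^2}{z_l+z'_l},
$$

with $0/0=0$. In each term we may assume $z_l'\ge z_l$ by symmetry. The claim then follows from (a) and the identity $Y'_l-Y_l=z'_l(J'_l-J_l)+(z'_l-z_l)J_l$.

The right side is jointly convex, so Jensen's inequality gives $\operatorname{dist}(\mathbb E\theta,\mathbb E\theta')^2\lesssim\mathbb E\operatorname{dist}(\theta,\theta')^2$. Now apply (a) and $\mathrm{KL}(z'\|z)\ge\sum_l(\sqrt{z_l}-\sqrt{z'_l})^2$.

For (c), the Cauchy–Schwarz inequality bounds the left side by

$$
\operatorname{dist}(\theta^3,\theta^4)\sum_{j=3,4}\Big(\sum_l z^j_l\|J^1_l-J^2_l\|^2\Big)^{1/2}.
$$

Since $\|J^1_l-J^2_l\|\le2$, replacing $z^j$ by $z^1$ changes each square root by at most $2\varrho$. After this replacement each root is $O(\varrho)$ by (a). ∎

### B. Regularized Maximization

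If $\theta=\vartheta(Q,\xi)$ and $\theta'\in Q$, then

$$
\langle\xi,z'\rangle-\lambda\omega(\theta')\le V(Q,\xi)-\lambda\mathcal B(\theta';\theta). \tag{6}
$$

Indeed, the entropy has infinite slope at zero, so $z_l=0$ forces $z'_l=0$ throughout $Q$. On the remaining coordinates $\omega$ is differentiable at $\theta$, and (6) is the first-order optimality condition.

By Danskin's theorem, $V(Q,\cdot)$ is convex and differentiable. Its gradient is the $z$-component of $\vartheta(Q,\xi)$, which we denote by $z(Q,\xi)$.

## Appendix B. Proof of Theorem 1

Define the movement at iteration $t$ by

$$
m_t=\operatorname{dist}(\theta_t,\theta_{t-1})^2+\|J_t^T(z_t-z_{t-1})\| .
$$

We show that the total movement is polylogarithmic, and that every long run of null iterations forces some movement. Together these facts bound the length of a phase.

### A. Bounding the Total Movement

**Lemma 3.** Let $C_1$ be a sufficiently large absolute constant. For any nonempty compact convex sets $\Theta=Q_0\supset Q_1\supset\dots\supset Q_T$, the rule (5) satisfies
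$$\sum_{t=1}^T m_t\lesssim\log^{7/2}(2nT).$$

*Proof.* Put $\ell_0=\log(2nT)$. Regard $\pi(t)$ as the parent of $t$ in a tree rooted at $0$. Every node has $O(\ell_0)$ children and $O(\ell_0)$ ancestors. Every integer lies in $O(\ell_0)$ of the intervals $(\pi(t),t]$. Also, $\pi(t)$ is either $t-1$ or an ancestor of $t-1$.

For $t\ge1$ and $s=\pi(t)$, define

$$
B_t=J_t-J_s,\qquad \varrho_t=\operatorname{dist}(\theta_t,\theta_s),\qquad \theta_t^+=\mathbb E\,\vartheta(Q_t,\xi_t),
$$
$$
U_t^-=V(Q_s,\xi_s)-V(Q_t,\xi_s),\qquad U_t^+=V(Q_t,\xi_t)-V(Q_t,\xi_s)-\langle B_t\eta_t,z(Q_t,\xi_s)\rangle .
$$

We have $U_t^-\ge0$ by nestedness and $U_t^+\ge0$ by convexity. Put $\alpha_t^\pm=\mathbb EU_t^\pm$ and $S=\sum_t\varrho_t^2$. At the root, set $\theta_0^+=\theta_0$ and $U_0^+=\alpha_0^+=\varrho_0=0$.

*1) Shrinking the set.* Inequality (6) on $Q_s$ and Lemma 2(b) give

$$
\operatorname{dist}(\theta_t,\theta_s^+)^2\lesssim\alpha_t^-/\lambda. \tag{7}
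$$

*2) Adding a perturbation.* Write $\theta=\vartheta(Q_t,\xi_s)$, $\theta'=\vartheta(Q_t,\xi_t)$ and $\xi'=B_t\eta_t$. By (6),

$$U_t^+\le\langle\xi',z'-z\rangle-\lambda\mathcal B(\theta';\theta).$$

Since $\mathcal B\ge\mathrm{KL}$, the Gibbs variational inequality yields

$$
U_t^++\frac\lambda2\mathcal B(\theta';\theta)\le\frac\lambda2\log\sum_l z_le^{2\xi'_l/\lambda}-\langle\xi',z\rangle .
$$

The vector $\xi'$ is centered and independent of $z$. Moreover, $\mathbb Ez=z_t$, and $\xi'_l$ has variance $\|B_{t,l}\|^2\le4$. For $\lambda\ge3$, the expectation of the right side is therefore at most

$$
\frac\lambda2\log\sum_l z_{t,l}\,e^{2\|B_{t,l}\|^2/\lambda^2}\le\frac2\lambda\sum_l z_{t,l}\|B_{t,l}\|^2 .
$$

Lemma 2(a) and (b) now give

$$
\alpha_t^+\lesssim\varrho_t^2/\lambda,\qquad \operatorname{dist}(\theta_t^+,\theta_t)^2\lesssim\varrho_t^2/\lambda^2. \tag{8}
$$

*3) Summing over the tree.* Let $\bar V_t=\mathbb EV(Q_t,\xi_t)$. Then $\bar V_0=0$ and $\bar V_T\ge-\lambda(\log n+\frac12)$.

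The vector $\xi_{t-1}$ equals $\xi_s$ plus an independent centered vector. Nestedness and Jensen's inequality therefore give

$$\bar V_t-\alpha_t^+=\mathbb EV(Q_t,\xi_s)\le\bar V_{t-1}.$$

Thus $\gamma_t:=\bar V_{t-1}-\bar V_t+\alpha_t^+$ is nonnegative, and

$$\alpha_t^-=\bar V_s-\bar V_t+\alpha_t^+\le\sum_{r\in(s,t]}\gamma_r .$$

Summing over $t$ and using (8), we obtain

$$
\sum_t\alpha_t^-\lesssim\ell_0\sum_r\gamma_r\lesssim\ell_0\,(\lambda\ell_0+S/\lambda).
$$

By (7), (8) and the triangle inequality, $\varrho_t^2\lesssim\alpha_t^-/\lambda+\varrho_{\pi(t)}^2/\lambda^2$. Summing this over $t$ gives

$$S\lesssim\ell_0^2+\ell_0S/\lambda^2,$$

with a constant independent of $C_1$. Choose $C_1\ge3$ large enough to absorb the last term. Then

$$
S\lesssim\ell_0^2,\qquad \sum_t\big(\alpha_t^-+\alpha_{\pi(t)}^+\big)\lesssim\ell_0^{5/2}. \tag{9}
$$

*4) Movement along a tree edge.* Let $s=\pi(t)$, and let $r\ne0$ be $s$ or an ancestor of $s$. Gaussian integration by parts gives

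$$
\mathbb E[\eta_rU_t^-]=B_r^T(z_s^+-z_t),\qquad \mathbb E[\eta_rU_s^+]=B_r^T(z_s^+-z_s).
$$

In the second identity, $-B_r^Tz_s$ comes from the second term of $U_s^+$ when $r\ne s$, and from the third term when $r=s$.

The matrices $B_r$ sum to $J_s$. Hence, with $\bar\eta=\sum_r\eta_r$,

$$
J_s^T(z_t-z_s)=\mathbb E[\bar\eta\,(U_s^+-U_t^-)].
$$

For a unit vector $v$, the variable $X=\langle v,\bar\eta\rangle$ is centered Gaussian with variance $O(\ell_0)$. We also have

$$U_t^-\le2\|\xi_s\|_\infty+\lambda(\log n+1),\qquad U_s^+\le2\|B_s\eta_s\|_\infty,$$

so both have $L^2$ norm $O(\ell_0^{3/2})$.

Split $\mathbb E[|X|(U_s^++U_t^-)]$ according to whether $|X|\le C\ell_0$, for a large absolute constant $C$. By the Cauchy–Schwarz inequality and the Gaussian tail bound, the part with $|X|>C\ell_0$ is at most $1/T$. Therefore

$$\|J_s^T(z_t-z_s)\|\lesssim\ell_0(\alpha_s^++\alpha_t^-)+1/T .$$

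With (9), this gives

$$
\sum_t\|J_{\pi(t)}^T(z_t-z_{\pi(t)})\|\lesssim\ell_0^{7/2}. \tag{10}
$$

*5) Consecutive iterates.* The tree path from $t-1$ to $t$ climbs to $\pi(t)$ and then descends one edge. Label each edge $(\pi(r),r)$ by $r$, and let $\mathcal P_t$ be the set of the $O(\ell_0)$ labels on this path.

Write $z_t-z_{t-1}$ as a sum over these edges. On edge $r$, use Lemma 2(c) to replace $J_t$ by $J_{\pi(r)}$. This gives

$$
m_t\lesssim\sum_{r\in\mathcal P_t}\|J_{\pi(r)}^T(z_r-z_{\pi(r)})\|+\Big(\sum_{r\in\mathcal P_t}\varrho_r\Big)^2 .
$$

A label $r$ can belong to $\mathcal P_t$ only for $t=r$ and $t=2r-\pi(r)$. By (9) and (10),

$$\sum_tm_t\lesssim\ell_0^{7/2}+\ell_0S\lesssim\ell_0^{7/2}. \qquad ∎$$

### B. Null Iterations Force Movement

**Lemma 4.** Consider a phase with $T\le n$. Any $\lceil\log_2\kappa\rceil+6$ consecutive null iterations that do not end the phase include an iteration $t$ with $m_t\gtrsim(a\kappa)^{-1/2}$.

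*Proof.* Both $w$ and $\beta$ are fixed during the run. Define

$$
M(x,z)=\mathcal L(x,z)-c+\frac{1-a}{a}\big(\mathcal L(x,w)-\beta\big).
$$

The test in Step 3 and (4) maintain $\beta\le D(w)$, so $M\ge\mathcal L-c$. The function $M(\cdot,z)$ is $(1/a)$-strongly convex, and $x_t$ minimizes $M(\cdot,z_{t-1})$.

A null iteration has $D(w_t)<\beta+a\epsilon+2\delta$, and $\beta\le c-3\epsilon$ throughout the phase. Hence

$$
M(x_t,z_{t-1})=\frac{D(w_t)-(1-a)\beta}{a}-c\le-\epsilon. \tag{11}
$$

*1) Linearization errors.* For $\theta\in Q_t$ and $r\le t$, define

$$
e_{r,l}=\tilde h_{r,l}-\min_{s\le t}\big[\tilde h_{s,l}+\Gamma\langle J_l,\tilde x_r-\tilde x_s\rangle\big]\ge0 .
$$

The constraint $\Phi_{t,r}(\theta)\ge c$ and (4) give

$$
0\le\langle z,e_r\rangle\le\tilde f_r+\langle z,\tilde h_r\rangle-c\le M(x_r,z)+2\delta. \tag{12}
$$

*2) Choice of an iteration.* For $t$ and $t+1$ in the run, put

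$$
F_t=M(x_t,z_t)-M(x_{t+1},z_t),\qquad x'=x_t-x_{t+1},\qquad h'=h(x_t)-h(x_{t+1}).
$$

By (11) and (12), $F_t\ge\epsilon-2\delta\ge\epsilon/2$. We also have the identity

$$\langle z_t-z_{t-1},h'\rangle=F_t+\big[M(x_{t+1},z_{t-1})-M(x_t,z_{t-1})\big].$$

By strong convexity, each of the two terms on the right is at least $\|x'\|^2/(2a)$. Thus

$$
\max\{F_t,\ \|x'\|^2/a\}\le\langle z_t-z_{t-1},h'\rangle\le2\Gamma\|x'\|. \tag{13}
$$

It follows that $F_t\le4a\Gamma^2\le4\kappa\epsilon$. So $F_t$ cannot double at every step of the run. Fix $t$ such that $t$, $t+1$ and $t+2$ lie in the run and $F_{t+1}\le2F_t$.

Let $\sigma$ be the larger of the values $\langle v,h'\rangle$ for $v\in\{z_t-z_{t-1},\,z_{t+1}-z_t\}$, and fix a $v$ attaining it. By (13),

$$\sigma\ge F_t\ge\epsilon/2,\qquad \|x'\|\le\sqrt{a\sigma}.$$

Put $\tilde x'=\tilde x_t-\tilde x_{t+1}$. By (4) and $\epsilon\le\Gamma^2$,

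$$\|\tilde x'\|\le\|x'\|+2\delta/\Gamma\le2\sqrt{a\sigma}.$$

*3) The nonlinear part of $h'$.* Write

$$h'=\Gamma J_{t+1}\tilde x'+e',\qquad \Omega=\Gamma\sqrt{a\sigma}.$$

Then $\|e'\|_\infty\le3\Omega$. Let $e_t$ and $e_{t+1}$ be the linearization errors of $\theta_{t+1}\in Q_{t+1}$. Their difference is $\tilde h_t-\tilde h_{t+1}-\Gamma J_{t+1}\tilde x'$, so

$$|e'_l|\le e_{t,l}+e_{t+1,l}+\delta .$$

Inequality (11) at iteration $t+2$ gives $M(x_{t+1},z_{t+1})\le F_{t+1}\le2\sigma$. Consequently,

$$
M(x_t,z_{t+1})=M(x_{t+1},z_{t+1})+F_t+\langle z_{t+1}-z_t,h'\rangle\le4\sigma .
$$

Applying (12) with $r=t$ and $r=t+1$, we obtain

$$
\sum_l z_{t+1,l}|e'_l|\le6\sigma+5\delta\le7\sigma. \tag{14}
$$

*4) Conclusion.* Put $m=m_t+m_{t+1}$. Lemma 2(c) gives $\|J_{t+1}^Tv\|\lesssim m$.

For $z\in\{z_{t-1},z_t\}$, let $\chi_l=\sqrt{z_l}-\sqrt{z_{t+1,l}}$. Then $\|\chi\|^2\lesssim m$ and

$$|z_l-z_{t+1,l}|\le2\sqrt{z_{t+1,l}}\,|\chi_l|+\chi_l^2 .$$

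The Cauchy–Schwarz inequality, (14) and $\|e'\|_\infty\le3\Omega$ give $|\langle v,e'\rangle|\lesssim\sqrt{m\Omega\sigma}+m\Omega$. Therefore

$$
\sigma=\Gamma\langle J_{t+1}^Tv,\tilde x'\rangle+\langle v,e'\rangle\lesssim m\Omega+\sqrt{m\Omega\sigma}.
$$

This implies $\sigma\lesssim m\Omega$, and so

$$m\gtrsim\frac{\sqrt{\sigma/a}}{\Gamma}\gtrsim(a\kappa)^{-1/2}. \qquad ∎$$

### C. Completing the Proof

*Length of a phase with $T\le n$.* Suppose the phase has not ended after $T$ iterations. Divide them into blocks of the length given in Lemma 4, which is $O(\ell)$. Each complete block contains a serious iteration or an iteration with $m_t\gtrsim(a\kappa)^{-1/2}$.

There are fewer than $1/a$ serious iterations. By Lemma 3, the number of iterations of the second kind is at most a constant times

$$
\sqrt{a\kappa}\,\log^{7/2}(2nT)\lesssim(1+\log C_0)^{7/2}\,\kappa^{1/3}\ell^{7/3}\le(1+\log C_0)^{7/2}/a .
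$$

Thus $C_0\ell/a\le T\lesssim(1+\log C_0)^{7/2}\ell/a$. This is false for a sufficiently large absolute constant $C_0$, so the phase ends within $T$ iterations.

*Length of a phase with $T>n$.* Every null iteration cuts off the centroid. By Grünbaum's inequality [12], it multiplies the $(n-1)$-dimensional volume of $Z_t(c)$ by at most $1-1/e$.

Each affine function defining $Z_t$ varies over $\Delta$ by at most $2(NRH+2\Gamma^2)\le\Lambda\kappa\epsilon$. So, while $Z_t(c+\epsilon)$ is nonempty, $Z_t(c)$ contains a copy of $\Delta$ scaled by $1/(\Lambda\kappa)$. The phase therefore ends within $O(n\ell)=O(T\ell)$ iterations.

*The invariant.* Initially (3) holds because $D(w)=0$ and $P(0)\le\Gamma^2$. Serious iterations preserve it by (4). We check that every phase ends with $P(\hat x)\le\beta+7\epsilon$, which restores (3) when $\epsilon$ is replaced by $7\epsilon/8$.

If the phase ends in Step 3, then $\beta$ has increased by $\epsilon$, and the bound follows.

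Suppose it ends in Step 4 with $T\le n$. Fix $l$ and a subgradient $\Gamma v\in\partial h_l(\hat x)$, so that $\|v\|\le1$. Since $K\preceq\tilde K$, the map $\tilde x_s\mapsto x_s$ extends to a linear contraction. Its adjoint provides a vector $\tilde v$ with $\|\tilde v\|\le1$ and $\langle\tilde v,\tilde x_s\rangle=\langle v,x_s\rangle$ for all $s$. Take the point $\theta\in\Theta$ with $z_l=1$ and $Y_l=\tilde v$. Then

$$
c>\sum_r\nu_r\Phi_{t,r}(\theta)\ge f(\hat x)+\min_s\big[h_l(x_s)+\Gamma\langle v,\hat x-x_s\rangle\big]\ge f(\hat x)+h_l(\hat x).
$$

Hence $P(\hat x)<c$. If the phase ends in Step 4 with $T>n$, convexity gives $P(\hat x)<c+\epsilon$ directly. In both cases $P(\hat x)\le\beta+5\epsilon$.

*The rate.* Each phase takes $O(T\ell)=O(\kappa^{1/3}\ell^{13/3})$ iterations, and $\kappa$ grows by the factor $8/7$ from one phase to the next. The total number of iterations through the phase with parameter $\kappa$ is therefore of the same order. With (3), this proves the bound on local solves.

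Suppose round $k$ belongs to the phase with parameter $\kappa$. By Lemma 1,

$$k\lesssim\tau\,\kappa^{1/3}\log^{16/3}(\Lambda\kappa).$$

Either $\kappa\ge k^3$ or $\log(\Lambda\kappa)\le3\log(\Lambda k)$. In both cases,

$$\frac1\kappa\lesssim\frac{\tau^3\log^{16}(\Lambda k)}{k^3}.$$

By (3), $P(\hat x)-D(w)\le8\Gamma^2/\kappa\le E_k$. Since $f^*\le P(\hat x)$, Theorem 1 follows. ∎

## References

[1] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[3] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596, 2021.

[4] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient method over unbalanced directed graphs," arXiv:2107.12065, 2021.

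[5] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*,2017.

[6] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, 2021.

[7] C. Gu, Z. Wu, and J. Li, "Distributed regularized dual gradient algorithm for constrained convex optimization over time-varying directed graphs," arXiv:1805.09148, 2018.

[8] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," *IEEE Trans. Autom. Control*, 2023.

[9] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[10] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.

[11] A. Y. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965.

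[12] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[13] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[15] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," preprint, 2026.

[16] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, 1995.

[17] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Program.*, 2015.

[18] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

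[19] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[20] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.
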